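\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\clip}[1]{[#1]_0^1}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{covering}{Covering Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{Neural Flows Can Pursue Globally Near-Optimal AC Power Flows That No Continuous Predictor Can Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which AC optimal power flow (OPF) problems can be solved by integrating the output of a feedforward neural network. The setpoints must be feasible at all times and come within a prescribed $\epsilon$ of the \emph{globally} optimal cost. We assume a fallback setpoint that is strictly feasible for all parameters. For constant parameters and at least five controlled variables, we prove that a network without access to the loads can perform this task from the fallback, with strict feasibility, if and only if $\epsilon$-optimal points are reachable by strictly feasible paths. When the feasible sets are star-shaped about a ball of fixed radius, the data are Lipschitz, and the $d$ varying parameters are inputs, we construct a vector field that takes any feasible start outside a thin cylinder and spends only $O(d)$ time away from the $\epsilon$-optimal set, at bounded ramp rate. The field also tracks parameters of bounded speed, and a network polynomial in the size of an offline solver and in $1/\epsilon$ implements it. On an explicit radial network at normal voltages, every continuous predictor and every continuous descent method fails, and the order $d$ is optimal. The guarantees hold for all sufficiently accurate uniform approximations of our fields; we do not analyze training.
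\end{abstract}

\section{Introduction}

This work concerns the control of distributed energy resources (DERs) by neural networks that solve the AC optimal power flow (OPF) problem. A network may output the setpoints, or it may output their time derivative. Ajeyemi, Chen, Colot, Cort\'es, and Dall'Anese~\cite{source} advocate the second design, because the solution map of the nonconvex OPF is set-valued while a vector field can be single-valued and continuous. However, a flow stopped at a fixed time is again a continuous map. It is therefore unclear whether learning a flow removes the difficulty. We show that it does, and we determine the cost.

\emph{Prior work}. The method of~\cite{source} learns the safe gradient flow~\cite{sgf,colot}; see also~\cite{delim}. It converges locally to a neighborhood of a strict local minimizer and keeps an enlargement of the feasible set invariant. Direct predictors~\cite{zamzam} have handled multiple solutions by listing them~\cite{sun}, by adding the solver's initial point to the inputs~\cite{pan}, by generative sampling~\cite{liang}, or by retrieving stored solutions~\cite{hauser}. These methods do not provide a feasible transient. Variation of the data can free a local flow from spurious minima under conditions on the landscape~\cite{fattahi,ding}, and smoothing gives global convergence without anytime feasibility~\cite{heaton}. In control, robust regulation to a disconnected target is usually obtained with hybrid logic~\cite{sanfelice}. We know of no earlier guarantee of anytime feasibility and global near-optimality, for every parameter value, by a continuous feedback whose only state is the setpoint.

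\emph{Contributions}. We assume throughout that one setpoint is strictly feasible for all parameters.

\emph{(c1)} We characterize what the architecture of~\cite{source} can achieve from that setpoint, for constant parameters and at least five controlled variables. It can reach and keep a globally $\epsilon$-optimal cost, with strict feasibility throughout, exactly when a strictly feasible path to that cost exists (Theorem~\ref{thm:universal}). It needs no load measurements, linear model, or convexity. Its transient may be very long.

\emph{(c2)} For Lipschitz problems whose feasible sets are star-shaped about a ball of radius $r$, we give an explicit field that takes the $d$ varying parameters as inputs. From feasible starts outside a thin cylinder, it is exactly feasible and spends $O(d+1/r)$ time away from the $\epsilon$-optimal set. This bound does not depend on $\epsilon$ or on the number of local minima. For parameters of bounded speed, it grows linearly with their total variation (Theorem~\ref{thm:pursuit}).

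\emph{(c3)} In the setting of (c2), any near-optimal solver, however discontinuous, can be converted into a ReLU flow. The overhead is polynomial in the dimensions, the parameter range, and $1/(\epsilon r)$ (Proposition~\ref{prop:size}).

\emph{(c4)} On a radial AC network, we prove that no continuous predictor stays near even the local minimizers. Moreover, every continuous feasible controller that always reaches a near-optimal point must, for some parameter, leave the near-optimal set and return $d$ times (Theorem~\ref{thm:limits}). Thus descent methods cannot succeed, and the order $d$ in (c2) is sharp.

Several tools are classical: covers by $d+1$ shifted grids~\cite{ostrand}, rotations arrested by a saddle-node~\cite{ermentrout}, Whitney's embedding theorem~\cite{hirsch}, and the simulation of Boolean gates by ReLU units~\cite{mukherjee}. The lower bound adapts the covering arguments of topological complexity~\cite{smale,hertling,farber} to trajectories.

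Section~\ref{sec:model} states the problem, and Section~\ref{sec:design} constructs the field. Section~\ref{sec:feeder} treats the radial network. Section~\ref{sec:theory} gives the positive results, and Section~\ref{sec:conclusions} concludes. Proofs are in the appendix.\footnote{\emph{Notation}. We write $\clip{x}=\min\{1,\max\{0,x\}\}$, and $[x,y]$ for the segment between two vectors. Setpoints $u\in\R^n$ are measured in the norm $\|u\|=\max\{(u_1^2+u_2^2)^{1/2},|u_3|,\dots,|u_n|\}$. Other vectors are measured in the maximum norm unless stated otherwise. For angles, $|\varphi-\varphi'|$ is the distance on the circle. Trajectories are absolutely continuous, and differential inequalities hold almost everywhere.}

\section{Problem Formulation and Proposed Model}
\label{sec:model}

We use the network model of~\cite{source}. A feeder with $G$ DERs operates at the high-voltage solution of the AC power flow equations. The vector $u\in\R^n$, $n\ge2$, lists the controlled powers. Thus $n=2G$, or $n=G$ at fixed power factor. Together with the loads $s_l$, it determines the monitored voltage and current magnitudes $\xi=(|v|,|i|)$.

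\subsection{AC OPF Formulation}

The problem is
\begin{equation}\label{eq:opf}
\begin{aligned}
\min_u\quad&\phi_v(|v(u;s_l)|)+\phi_p(u)\\
\text{s.t.}\quad&\underline V\le|v(u;s_l)|\le\overline V,\quad|i(u;s_l)|\le\overline I,\\
&\ell(u,\theta)\le0,
\end{aligned}
\end{equation}
where $\ell$ describes the DER capabilities and $\theta$ collects all limits. Let $w\in\W\subset\R^d$, $d\ge1$, parametrize the values of $(s_l,\theta)$ that can occur. Let $f(u,w)$ be the cost and $g(u,w)$ the largest constraint residual. The feasible set is $\Sset(w)=\{u:g(u,w)\le0\}$, and $f^*(w)$ is the globally optimal cost. We call $u$ \emph{$\epsilon$-optimal} if
\[
u\in\Sset(w)\quad\text{and}\quad f(u,w)<f^*(w)+\epsilon .
\]

\begin{assumption}[\textit{Fallback setpoint}]\label{as:fallback}
The set $\W$ is a compact box, $f$ and $g$ are continuous on $\R^n\times\W$, and the sets $\Sset(w)$ lie in a common bounded set. After a translation of $u$, $g(0,w)<0$ for all $w$. \hfill$\Box$
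\end{assumption}

Away from the feasible sets, where the power flow may have no solution, $f$ and $g$ can be any continuous extensions with $g>0$. When overvoltage is the concern, heavy curtailment is a natural fallback.

\subsection{Mathematical Framework and Implementations}

We consider two closed loops, in which $F$ is Lipschitz and $u$ is the only state.

\noindent$\triangle$ \emph{Feedback-based implementation:}
\begin{equation}\label{eq:fb}
\dot u=F\big(u,f(u,w),g(u,w)\big)+e(t).
\end{equation}
The scalars $f$ and $g$ are functions of $(u,\xi,\theta)$. Hence \eqref{eq:fb} uses only the inputs allowed in~\cite{source}, and it never sees the loads.

\noindent$\triangle$ \emph{Parameter-aware implementation:}
\begin{equation}\label{eq:ff}
\dot u=F(u,w(t))+e(t).
\end{equation}
Here, loads that vary must be known or estimated, as they are for a direct predictor.

The disturbance is any measurable signal with $\|e(t)\|\le\delta$. It represents the error of a network that approximates $F$ uniformly on a compact neighborhood of the operating region. Such ReLU networks exist for every $\delta>0$~\cite{leshno}. Since $F$ is Lipschitz, $e$ also covers small input errors and forward Euler updates with a small step and linear interpolation.

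Define the \emph{suboptimal time} $T_\epsilon$ as the Lebesgue measure of the set of times at which $u(t)$ is not $\epsilon$-optimal. The following is a global version of Problem~1 of~\cite{source}, with tolerance $\epsilon$ on the cost.

\begin{problem}\label{prob}
Find $F$ and $\delta>0$ such that, for every constant $w\in\W$ and every disturbance, (a) $u(t)$ is feasible at all times, and (b) $T_\epsilon$ is bounded independently of $w$ and $e$. \hfill$\Box$
\end{problem}

\subsection{Motivations and Rationale}

\noindent$\triangle$ \emph{Why suboptimal time.} If all trajectories settled by a common deadline, their value at that deadline would be a continuous predictor. Theorem~\ref{thm:limits} excludes this. A flow can still delay its choice between competing solutions, provided that it waits at a good one.

\noindent$\triangle$ \emph{Why a rotation.} A descent flow hesitates at saddles, where the cost is high. Our flow passes cyclically through candidate solutions and slows down only at good ones. As $w$ changes, the stopping points appear and disappear there, and none has to cross the costly region in between.

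\section{Neural Network-based Pursuit of Global Optima}
\label{sec:design}

This section constructs the field for~\eqref{eq:ff}. The field for~\eqref{eq:fb} is built in the proof of Theorem~\ref{thm:universal}.

\begin{assumption}[\textit{Star-shaped feasible sets}]\label{as:star}
There is $r\in(0,1]$ such that, for all $w,w'\in\W$:

\noindent\textit{i)} $\Sset(w)$ lies in the unit ball, and $[b,u]\subset\Sset(w)$ whenever $u\in\Sset(w)$ and $\|b\|\le r$;

\noindent\textit{ii)} every point of $\Sset(w)$ is within $\|w-w'\|$ of $\Sset(w')$;

\noindent\textit{iii)} $|f(u,w)-f(u',w')|\le\|u-u'\|+\|w-w'\|$ for $u\in\Sset(w)$ and $u'\in\Sset(w')$. \hfill$\Box$
\end{assumption}

The unit radius and the unit Lipschitz constants only fix the units of $u$, $w$, and $f$. Star-shapedness holds when the DER sets are convex and contain the $r$-ball, and the fallback margin exceeds the linearization error. Indeed, suppose that each network constraint $g_k\le0$ satisfies $|(\nabla g_k-\Gamma_k)^\top x|\le E\|x\|$ on the DER set for a constant vector $\Gamma_k$, and that $g_k<-4E$ on the $r$-ball. At any $x\in[b,u]$ with $g_k(x)\ge0$,
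\[
\nabla g_k(x)^\top(x-b)\ge g_k(x)-g_k(b)-4E>0 .
\]
A violation on the segment would therefore persist up to $u$.

\subsection{Algorithmic Design}

Fix $\epsilon\in(0,1]$ and set
\begin{equation}\label{eq:constants}
\sigma=\frac{\epsilon r}{32},\quad\mu=\frac{\sigma}{10(d+1)},\quad\omega=\frac r{16},\quad\delta=\frac{\epsilon r^2}{1024}.
\end{equation}

\emph{Grids}. For $i=0,\dots,d$, grid $i$ divides $\R^d$ into open cubes, called cells, along the hyperplanes $w_k\in10\mu i+\sigma\mathbb Z$. Define
\[
m_i(w)=\min_k\dist(w_k,10\mu i+\sigma\mathbb Z),
\]
\[
A_i=\clip{m_i/\mu-1},\qquad B_i=\clip{m_i/\mu-3}.
\]
Each of the $d$ coordinates is closer than $5\mu$ to at most one of the $d+1$ lattices. Therefore
\begin{equation}\label{eq:cover}
\max_i m_i(w)\ge5\mu\quad\text{for every }w.
\end{equation}
For each cell $Q$ that meets $\W$, choose $w_Q\in Q\cap\W$ and an $(\epsilon/2)$-optimal point $u_Q$ for $w_Q$. The choices for different cells need not be related.

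\emph{Candidates}. We use cylindrical coordinates
\[
u=X(\varphi,z)=(\rho\cos\varphi,\rho\sin\varphi,u_3,\dots,u_n),
\]
where $z=(\rho,u_3,\dots,u_n)$. Let $\alpha=\pi/((d+1)\lceil\pi/\sigma\rceil)\le\sigma/2$. Reserve for grid $i$ the angles $2\alpha j$ with $j\equiv i\pmod{d+1}$. Every angle is within $\sigma$ of one of these.

For each cell $Q$ of grid $i$, choose a reserved angle $\varphi_Q$ and a vector $z_Q$ with first entry at least $2\sigma$, such that
\begin{equation}\label{eq:candidate}
\|X(\varphi_Q,z_Q)-(1-\epsilon/4)u_Q\|\le3\sigma .
\end{equation}
This is possible: raising the radius to $2\sigma$, if necessary, and rounding the angle moves the point by at most $2\sigma+2\sigma^2$.

\emph{Vector field}. Let $z^\circ=(2\sigma,0,\dots,0)$. Write $(\varphi_i,z_i)$ for the candidate of the cell of grid $i$ that contains $w$. On $\Omega=\{u:\rho\ge\sigma/2,\ \|u\|\le2\}$, define $F(u,w)$ by
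\begin{subequations}\label{eq:field}
\begin{align}
\dot\varphi&=\omega\Big(1-2\sum_iB_i\clip{2-4|\varphi-\varphi_i|/\alpha}\Big),\label{eq:clock}\\
\dot z&=\frac{\bar z-z}{\max\{\|\bar z-z\|,\sigma\}},\quad\bar z=z^\circ+\sum_ia_i(z_i-z^\circ),\label{eq:steer}
\end{align}
\end{subequations}
where
\[
a_i=A_i\,\clip{2-2|\varphi-\varphi_i|/\alpha}\,\clip{2-\dist(z,[z^\circ,z_i])/\sigma}.
\]
At most one $a_i$ is nonzero, because the angles $\varphi_i$ are at least $2\alpha$ apart. The terms of grid $i$ vanish near its cell boundaries. Hence $F$ is well defined and Lipschitz on $\Omega\times\W$, with a constant polynomial in $d/(\epsilon r)$.

Equation~\eqref{eq:clock} is a clock with at most $d+1$ brakes, one of which is fully applied by~\eqref{eq:cover}. While the clock lingers at a brake, \eqref{eq:steer} retreats toward the fallback and then moves out to that candidate.

\subsection{Training and Implementation}

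The regression target $F$ is single-valued and continuous whichever solutions the solver returns. Each label requires at most $d+1$ OPF solutions, as shown in Algorithm~\ref{alg}. In operation, the network output is integrated without projection, comparison, or switching.

\begin{algorithm}[t]
\caption{Offline training}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{For each training input} $(u,w)\in\Omega\times\W$:
\STATE ~~~Find the at most $d+1$ cells $Q$ that contain $w$.
\STATE ~~~For each new cell, compute $u_Q$ and store $(\varphi_Q,z_Q)$.
\STATE ~~~Evaluate the label $F(u,w)$ from~\eqref{eq:field}.
\STATE \textbf{Fit} a network to the labels.
\end{algorithmic}
\end{algorithm}

\section{Fundamental Limits in a Distribution Feeder}
\label{sec:feeder}

Consider a substation at $1$~p.u. that supplies $d$ identical resistive feeders. In each, a line of resistance $0.01$ and ampacity $1$ leads to a junction. Two lines of resistance $0.04$ connect the junction to photovoltaic units, which inject $p_1,p_2\ge0$ at unity power factor. Voltages must lie in $[0.95,1.05]$.

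Let $\Pi(j)=j(1.01+0.04j)$. In feeder $k$, the available powers are $\Pi(0.7+0.25w_k)$ and $\Pi(0.7-0.25w_k)$, with $w\in\W=[-1,1]^d$. The cost is minus the total generation, so the OPF minimizes curtailment. Here $n=2d$. Only DER limits vary, so $w$ is among the inputs used in~\cite{source}. Put $\epsilon_0=0.002$.

\begin{theorem}[\emph{Limits of continuous methods}]\label{thm:limits}
On this network, under the exact power flow equations:

\noindent(i) For every continuous $\hat u:\W\to\R^n$, there is $w$ such that $\hat u(w)$ differs from every local minimizer by at least $0.21$~p.u. in some entry.

\noindent(ii) For any $d$ continuous maps $\W\to\R^n$, there is $w$ at which none of them is $\epsilon_0$-optimal.

\noindent(iii) Let $u(t,w)\in\Sset(w)$ be continuous on $[0,\infty)\times\W$, and suppose that for each $w$ it is $\epsilon_0$-optimal at some time. Then, for some $w$, it leaves the $\epsilon_0$-optimal set and returns at least $d$ times. If each entry of $u$ changes at rate at most $R$, this trajectory has $T_{\epsilon_0}\ge d/(5R)$.

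\noindent(iv) Every Lipschitz field $F(u,w)$ that keeps each $\Sset(w)$ forward invariant has, for some $w$, a feasible equilibrium that is not $\epsilon_0$-optimal. \hfill$\triangle$
\end{theorem}

Parts (i) and (ii) apply to networks of any size with continuous activations. Part (iii) allows internal states and explicit time dependence. It rules out all feasible methods that depend continuously on $w$ and never increase the cost, so a solution of Problem~\ref{prob} cannot be a descent flow. Part (iv) shows that some initial conditions must be excluded.

\section{Theoretical Analysis}
\label{sec:theory}

We first characterize the capabilities of the feedback-based implementation.

\begin{theorem}[\emph{Reachability is the only obstruction}]\label{thm:universal}
Let Assumption~\ref{as:fallback} hold, let $n\ge5$, and fix $\epsilon>0$. The following are equivalent.

\noindent(a) For each $w\in\W$, a path in $\{u:g(u,w)<0\}$ joins $0$ to an $\epsilon$-optimal point.

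\noindent(b) There exist a bounded Lipschitz map $F:\R^{n+2}\to\R^n$ and constants $\delta>0$, $T<\infty$ with the following property. For every constant $w\in\W$, every trajectory of~\eqref{eq:fb} with $u(0)=0$ and $\|e\|\le\delta$ satisfies $g(u(t),w)<0$ for all $t$, is $\epsilon$-optimal from some time on, and has $T_\epsilon\le T$. \hfill$\triangle$
\end{theorem}

Condition (a) holds for every $\epsilon$ if the strictly feasible points form a connected dense subset of each $\Sset(w)$. The network may be meshed, and all constraints in~\eqref{eq:opf} are allowed. The proof tries a finite list of paths and stores its progress in small displacements of $u$. It gives no useful bounds on $T$ or $\delta$. Such bounds are provided by the field of Section~\ref{sec:design}.

\begin{theorem}[\emph{Global pursuit with exact feasibility}]\label{thm:pursuit}
Let Assumptions~\ref{as:fallback}--\ref{as:star} hold, let $\epsilon\in(0,1]$, and define $F$ by~\eqref{eq:field}. Suppose that $\|e\|\le\epsilon r^2/1024$ and $\|\dot w\|\le r/4$. Let $u(0)\in\Sset(w(0))$ satisfy
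\[
\big(u_1(0)^2+u_2(0)^2\big)^{1/2}\ge\epsilon r/32 .
\]
Then every trajectory of~\eqref{eq:ff} satisfies $u(t)\in\Sset(w(t))$ for all $t\ge0$, and $\|\dot u\|\le2$. On any time interval over which $w$ has total variation $V$,
\begin{equation}\label{eq:bound}
T_\epsilon\le\Big(10d+20+\frac{202}{r}\Big)\Big(1+\frac{320(d+1)V}{\epsilon r}\Big).
\end{equation}
If $w$ is constant, $u(t)$ is $\epsilon$-optimal from some time on. \hfill$\triangle$
\end{theorem}

In the units of Assumption~\ref{as:star}, the tolerated network error depends on neither $n$ nor $d$. The error does not enlarge the feasible set.

\begin{corollary}[\emph{Optimal order}]\label{cor}
On the network of Section~\ref{sec:feeder}, consider feasible controllers with ramp rate at most $2$ whose trajectories depend continuously on the constant parameter $w$. The infimum of $\sup_wT_{\epsilon_0}$ over these controllers lies between $d/10$ and $10d+2040$. A ReLU flow satisfies the upper bound. \hfill$\triangle$
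\end{corollary}

The grids have exponentially many cells, but a network does not have to store them.

\begin{proposition}[\emph{Network size}]\label{prop:size}
Under the assumptions of Theorem~\ref{thm:pursuit}, suppose that a Boolean circuit with $s$ gates maps the index of each cell $Q$ to a binary approximation of $u_Q$ within $\sigma/8$. Then the candidates can be chosen so that a ReLU network approximates $F$ within $\delta$ on $\Omega\times\W$, with size polynomial in $s$, $n$, $d$, $1/(\epsilon r)$, and $1+\operatorname{diam}\W$. \hfill$\triangle$
\end{proposition}

\begin{remark}[\emph{Enumeration is unnecessary}]
One way to learn a set-valued map, discussed in~\cite{source,sun}, is to list all its solutions. Under Assumption~\ref{as:star}, $d+1$ outputs suffice. The proof of Theorem~\ref{thm:pursuit} shows that the continuous maps $w\mapsto A_iX(\varphi_i,z_i)$ are all feasible and that one of them is $\epsilon$-optimal. By Theorem~\ref{thm:limits}(ii), $d$ outputs do not suffice. Choosing among the outputs is a discontinuous postprocessing step, which the flow makes unnecessary. \hfill$\Box$
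\end{remark}

\begin{remark}[\emph{Scope}]
Proposition~\ref{prop:size} inherits the complexity of the solver, so it does not make hard instances easy; see~\cite{bienstock} for approximation schemes on tree-like networks. As in~\cite{source}, the network error must be uniformly small. We do not show that a particular training procedure achieves this. \hfill$\Box$
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Learning a flow is strictly more powerful than learning a continuous solution map for the AC OPF. For constant parameters and at least five controlled variables, a feedforward network in feedback can safely attain any near-optimal cost that strictly feasible paths from a common fallback can attain. For star-shaped Lipschitz problems with known parameters, the suboptimal time is linear in the number of parameters, and this order is optimal. Such a flow must sometimes increase the cost. Open questions include training guarantees and polynomial error tolerances for feasible sets that are not star-shaped.

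\appendices
\section*{APPENDIX}

\subsection{Proof of Theorem~\ref{thm:limits}}

\emph{The feasible set}. Consider one feeder, with scalar parameter $w$. Let $I_1,I_2\ge0$ be the currents of the two units, and let $I=I_1+I_2$. The power flow equations are
\[
p_l=I_l(1+0.01I+0.04I_l),\qquad l=1,2 .
\]
For given $p_l$, the root $I_l\ge0$ is continuous and nonincreasing in $I$. Hence $I=I_1+I_2$ has a unique solution. That solution satisfies $I\le1$ exactly when $j_1+j_2\le1$, where $j_l=\Pi^{-1}(p_l)$. The feasible set is therefore
\begin{equation}\label{eq:poly}
\begin{gathered}
j_1+j_2\le1,\qquad 0\le j_1\le0.7+0.25w,\\
0\le j_2\le0.7-0.25w .
\end{gathered}
\end{equation}
The voltage limits are redundant. Indeed, the voltage at a unit increases with its power and with the junction voltage, so it lies in $[1,1.048]$.

Put $m=j_1+j_2$ and $x=j_1-j_2$. Then
\begin{align*}
p_1+p_2&=1.01m+0.02(m^2+x^2),\\
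\Delta:=p_1-p_2&=(1.01+0.04m)x .
\end{align*}
If $m<1$, one of the two powers can be increased. If $m=1$, then $x$ ranges over $[0.5w-0.4,\,0.5w+0.4]$, and the generation $1.03+0.02x^2$ is strictly convex. Thus every local minimizer of the cost has
\begin{equation}\label{eq:local}
\Delta=0.525w\pm0.42 .
\end{equation}
Only the plus sign occurs at $w=1$, and only the minus sign at $w=-1$.

The optimal generation is $1.03+0.02(0.4+0.5|w|)^2\ge1.0332$. A feasible point with $|\Delta|\le0.2$ has $|x|\le0.2$ and generates at most $1.0308$. At $w=1$, a feasible point with $\Delta\le0$ generates at most $2\Pi(0.45)<0.93$. The case $w=-1$ is symmetric. The optimality gaps of the feeders are nonnegative and add up. Hence every $\epsilon_0$-optimal point of the network satisfies, for each feeder $k$,
\begin{equation}\label{eq:label}
|\Delta_k|>0.2,\qquad\operatorname{sign}\Delta_k=w_k\ \text{ if }|w_k|=1 .
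\end{equation}

\begin{covering}
The cube $[-1,1]^d$ is not a union of $d$ sets $\W_k$ that carry locally constant functions $\lambda_k:\W_k\to\{\pm1\}$ with $\lambda_k(w)=w_k$ whenever $|w_k|=1$.
\end{covering}

\begin{proof}
Suppose that it is. Let $E_k^\pm$ be the union of $\lambda_k^{-1}(\pm1)$ and the face $\{w_k=\pm1\}$. The continuous function
\[
h_k(w)=\dist(w,E_k^-)-\dist(w,E_k^+)
\]
is nonnegative on the face $w_k=1$ and nonpositive on the opposite face. The Poincar\'e--Miranda theorem~\cite{kulpa} states that $d$ such functions have a common zero $w$. Choose $k$ with $w\in\W_k$, and suppose by symmetry that $\lambda_k(w)=1$. Then $\dist(w,E_k^-)=0$. However, $w_k\ne-1$, and $w$ is not a limit of points of $\W_k$ with label $-1$. This is a contradiction.
\end{proof}

\emph{Part (i)}. Suppose that the claim fails, and vary only $w_1$. By~\eqref{eq:local}, the continuous function $\Delta_1(\hat u(w))-0.525w_1$ never vanishes. Yet it is positive at $w_1=1$ and negative at $w_1=-1$.

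\emph{Part (ii)}. Let $\W_k$ be the set where the $k$th map is $\epsilon_0$-optimal, and let $\lambda_k$ be the sign of its $\Delta_k$. By~\eqref{eq:label} and the lemma, these sets do not cover $\W$.

\emph{Part (iii)}. Label each $\epsilon_0$-optimal point by $(\operatorname{sign}\Delta_k)_{k\le d}$. A \emph{chain of length $l$} for $w$ is a sequence $t_0<\dots<t_l$ of times at which $u(t,w)$ is $\epsilon_0$-optimal, with consecutive labels distinct. Every $w$ has a chain of length zero. Since all trajectories are feasible and $f^*$ is continuous, a chain for $w$ is also a chain, with the same labels, for all nearby parameters.

Suppose that no chain has length $d$. For $k=1,\dots,d$, let $\W_k$ be the set of parameters whose longest chain has length $k-1$. After the end of a longest chain, all $\epsilon_0$-optimal times carry its last label. Hence all longest chains for $w$ share their last label. By the persistence of chains, this label is locally constant on $\W_k$. Its $k$th entry defines $\lambda_k$, which contradicts the lemma.

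Thus some $w$ has a chain of length $d$. Between consecutive times of this chain, some $\Delta_k$ crosses $[-0.2,0.2]$. During the crossing, the point is not $\epsilon_0$-optimal. Since $\Delta_k$ changes at rate at most $2R$, each crossing takes at least $1/(5R)$.

\emph{Part (iv)}. By~\eqref{eq:poly}, the set $K=\{(u,w):u\in\Sset(w)\}$ is homeomorphic to a convex polytope. Let $\Phi_\tau$ be the flow at time $\tau>0$. Define a continuous map $K\to K$ as follows. Replace each $w_k$ by $w_k-\Delta_k(u)$, clipped to $[-1,1]$. Replace $u$ by $\Phi_\tau(u,w)$, with each power reduced to its new available value if necessary.

By Brouwer's theorem, this map has a fixed point. There $w$ is unchanged, so $\Phi_\tau(u,w)=u$. Moreover, either $\Delta_1=0$, or $|w_1|=1$ and $w_1\Delta_1\le0$. By~\eqref{eq:label}, $f(u,w)\ge f^*(w)+\epsilon_0$. The identity $\Phi_\tau(u,w)=u$ gives $F(u,w)=O(\tau)$, uniformly on $K$. Any limit point as $\tau\to0$ is the required equilibrium. \hfill$\triangle$

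\subsection{Proof of Theorem~\ref{thm:universal}}

A trajectory in (b) is a path as in (a). We prove the converse.

\emph{Step 1: a finite list of paths}. By Assumption~\ref{as:fallback}, $f^*$ is lower semicontinuous. Fix a parameter. Its strictly feasible set is open, so the path in (a) can be taken to be a smooth map $\gamma:\R\to\R^n$ with $\gamma(a)=0$ for $a\le0$ and $\gamma(a)=y$ for $a\ge1$. Choose $c$ strictly between the cost of $y$ and $f^*+\epsilon$. For some $\kappa>0$ and all $w$ near this parameter,
\begin{equation}\label{eq:margins}
\begin{gathered}
g(\gamma(a),w)\le-4\kappa\quad\text{for all }a,\\
f(y,w)\le c-2\kappa,\qquad c+\kappa\le f^*(w)+\epsilon .
\end{gathered}
\end{equation}
By compactness, there are one $\kappa>0$ and triples $(\gamma_j,y_j,c_j)$, $j=0,\dots,J-1$, such that each $w$ satisfies~\eqref{eq:margins} for some index $j^*$. Order them so that $c_0\le\dots\le c_{J-1}$.

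\emph{Step 2: a controller with two states}. We use a timer $s$ and a depth $a$. In \emph{slot $j$}, where $\tau=s-12j\in[0,12]$, define the field $Z(s,a,f,g)$ by
\begin{equation}\label{eq:planar}
\begin{aligned}
\dot s&=1-2B(\tau)\,\clip{4a-5}\,\clip{(c_j-f)/\kappa},\\
\dot a&=-1-a+3P(\tau)\max\big\{\clip{-g/\kappa-2},\clip{4a-4}\big\},
\end{aligned}
\end{equation}
where
\[
P(\tau)=\clip{\min\{\tau-1,9-\tau\}},\quad B(\tau)=\clip{\min\{\tau-5,8-\tau\}}.
\]
Define the output $Y(s,a)=\chi(\tau)\gamma_j(a)$, where $\chi$ is smooth, equals $1$ on $[1,11]$, and vanishes near $0$ and $12$. Outside the slots, set $P=B=0$ and $Y=0$. Then $Y$ is smooth, and $Z$ is bounded and Lipschitz for bounded $a$.

Start at $(s,a)=(0,-1)$, and suppose that:

\noindent(H1) both equations in~\eqref{eq:planar} hold with errors at most $0.1$;

\noindent(H2) the values $f,g$ supplied to~\eqref{eq:planar} are within $\kappa/2$ of $f(Y,w)$ and $g(Y,w)$.

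Then $a\in[-1.1,2.1]$ and $\dot s\le1.1$. The timer crosses each value with $\tau\notin(5,8)$ only upward. When $P=0$, we have $\dot a\le-0.9-a$. Going from $\tau=9$ to $\tau=11$ takes at least $1.8$, and $-0.9+3e^{-1.8}<0$. By induction over the slots, $a<0$ whenever $\tau\in[0,1]\cup[11,12]$. Hence $Y=\gamma_j(a)$ throughout slot $j$.

\emph{Feasibility}. Suppose that $g(\gamma_j(\cdot),w)$ attains $-\kappa$, and let $a^\dagger$ be the first depth at which it does. Since $g(0,w)\le-4\kappa$, we have $a^\dagger\in(0,1]$. Near $a^\dagger$, the supplied $g$ exceeds $-2\kappa$, and $\clip{4a-4}$ is close to zero. Thus $\dot a<0$ there, and $a$ stays below $a^\dagger$. In every case, $g(Y,w)<-\kappa$, so the supplied $g$ is negative.

\emph{The timer cannot pass slot $j^*$}. In that slot, the supplied $g$ is below $-3\kappa$. Hence $\dot a\ge1.9-a$ for $\tau\in[2,8]$. Going from $\tau=2$ to $\tau=5$ takes at least $2.7$, and $1.9-3e^{-2.7}>1.5$. For $\tau\in[5,8]$, we therefore have $a>1.5$ and $Y=y_{j^*}$, and the supplied $f$ is below $c_{j^*}-\kappa$. This gives $\dot s\le-0.9$ for $\tau\in[6,7]$.

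\emph{Braking occurs only at good points}. Suppose that the term subtracted in $\dot s$ is positive at some time in a slot $j\le j^*$. Then $5<\tau<8$, $a>5/4$, and $f(y_j,w)<c_j+\kappa/2$. Until $\tau$ passes $8$, we have $\dot a\ge1.9-a$ whenever $a\ge5/4$. So $Y$ remains at $y_j$, and the supplied cost satisfies
\[
f<c_j+\kappa\le c_{j^*}+\kappa\le f^*(w)+\epsilon .
\]
Before braking begins and after $\tau=8$, we have $\dot s\ge0.9$. Each slot therefore contributes less than $14$ to the time during which $f\ge f^*+\epsilon$. In its last slot, the timer must brake and never pass $\tau=8$. Hence $f<f^*+\epsilon$ from some time on.

\emph{Step 3: storing the states in $u$}. Let $D$ be a closed disc whose interior contains $D_0=[-1,12J]\times[-2,3]$. Choose $\eta>0$ so that moving a point of $Y(D)$ by at most $2\eta$ changes $f$ and $g$ by at most $\kappa/2$, for all $w$.

Whitney's theorem states that a smooth map from a compact $k$-manifold to $\R^n$, $n\ge2k+1$, can be uniformly approximated by smooth embeddings~\cite[Ch.~2]{hirsch}. Since $n\ge5$, there is an embedding $\tilde Y:D\to\R^n$ within $\eta/2$ of $Y$. After a translation, $\tilde Y(0,-1)=0$ and $\|\tilde Y-Y\|\le\eta$.

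On a tubular neighborhood of $\tilde Y(D_0)$, nearest-point projection gives a smooth map $\psi$ with $\psi\circ\tilde Y=\mathrm{id}$. The residual $\nu(u)=u-\tilde Y(\psi(u))$ is orthogonal to the range of the Jacobian $\tilde Y'(\psi(u))$. Define
\[
F(u,f,g)=\tilde Y'(\psi(u))\,Z(\psi(u),f,g)-\nu(u),
\]
and cut it off smoothly outside a smaller neighborhood. Along~\eqref{eq:fb}, orthogonality gives
\[
\tfrac12\tfrac{d}{dt}\|\nu\|_2^2=\nu^\top\dot u=-\|\nu\|_2^2+\nu^\top e .
\]
Since $\nu=0$ initially, $\|\nu\|_2\le\sqrt n\,\delta$. On the surface, $\psi'\tilde Y'$ is the identity, so $\frac d{dt}\psi(u)=Z+O(\delta)$, uniformly in $w$.

For small $\delta$, the pair $(s,a)=\psi(u)$ therefore satisfies (H1) and (H2) as long as it lies in $D_0$. Step 2 confines it to a compact subset of the interior of $D_0$, so this holds for all time. The supplied values are the true $f(u,w)$ and $g(u,w)$. Thus (b) holds with $T=14J$. \hfill$\triangle$

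\subsection{Proof of Theorem~\ref{thm:pursuit}}

In cylindrical coordinates, $e$ perturbs $\dot z$ by at most $\delta$ and $\dot\varphi$ by at most $\delta/\rho$. Note that $\delta=\sigma\omega/2\le\sigma/32$. By~\eqref{eq:candidate}, $\|z_Q\|\le1$, and hence $\|\bar z\|\le1$.

\emph{Step 1: a gauge}. Let $N(u,w)=\inf\{\lambda>0:u\in\lambda\Sset(w)\}$. It is positively homogeneous in $u$, and $\Sset(w)=\{N\le1\}$. Assumption~\ref{as:star}\textit{i)} gives the first inequality below, and \textit{ii)} then gives the second:
\begin{equation}\label{eq:gauge}
\begin{aligned}
N(u+b,w)&\le N(u,w)+\|b\|/r,\\
N(u,w')&\le N(u,w)\,(1+\|w-w'\|/r).
\end{aligned}
\end{equation}

Suppose that $a_i>0$ at $(u,w)$, and let $Q$ be the corresponding cell. Then $|\varphi-\varphi_i|\le\sigma/2$, and $z$ is within $2\sigma$ of $z'=z^\circ+\lambda(z_i-z^\circ)$ for some $\lambda\in[0,1]$. Thus $u$ is within $3\sigma$ of $X(\varphi_i,z')$. By~\eqref{eq:candidate}, that point is within $3\sigma$ of $\lambda(1-\epsilon/4)u_Q$. Since $\|w-w_Q\|\le\sigma$ and $\epsilon/4=8\sigma/r$,
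\begin{equation}\label{eq:inside}
N(u,w)\le\Big(1-\frac{8\sigma}r\Big)\Big(1+\frac\sigma r\Big)+\frac{6\sigma}r<1 .
\end{equation}

\emph{Step 2: invariance}. The first entry of $\bar z$ is at least $2\sigma$, and $\|\bar z-z\|\le3$ on $\Omega$. Hence $\dot\rho\ge\sigma/3-\delta>0$ when $\sigma/2\le\rho\le\sigma$.

If $u\in\Omega$ and $N\ge1$, then $\bar z=z^\circ$ by~\eqref{eq:inside}. In that case $\dot u=k(b-u)$, where
\[
k=\frac1{\max\{\|z^\circ-z\|,\sigma\}}\ge\frac12 .
\]
Here $b$ is $X(\varphi,z^\circ)$ plus $1/k$ times the rotation and disturbance terms. Thus $\|b\|\le2\sigma+2(2\omega+\delta)\le r/2$. Homogeneity and~\eqref{eq:gauge} give
\[
\dot N\le k\big(\tfrac12-N\big)+N\|\dot w\|/r\le-\tfrac14N+\tfrac14N=0 .
\]
Therefore $N\le1$ and $\rho\ge\sigma$ for all time, and $u$ stays in the interior of $\Omega$. This proves feasibility. It also gives $\|\dot u\|\le1+\omega+\delta\le2$.

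\emph{Step 3: reaching a candidate}. Consider an interval during which $A_i=1$ and $|\varphi-\varphi_i|\le\alpha/2$. The cell $Q$ of grid $i$ is then fixed. We show that $u$ is $\epsilon$-optimal after the first $10$ time units of the interval.

The other weights vanish, so $\bar z\in[z^\circ,z_i]$. The function $q(z)=\dist(z,[z^\circ,z_i])$ is convex and $1$-Lipschitz, and it vanishes at $\bar z$. Since $\|\bar z-z\|\le2$, we obtain $\dot q\le-q/2+\delta$. In particular, $\dot q\le-\sigma/4$ whenever $q\ge\sigma$. The motion has three phases.
\begin{itemize}
\item While $q\ge2\sigma$, we have $\bar z=z^\circ$. The distance $\|z-z^\circ\|\le1$ decreases at rate at least $1-\delta\ge1/2$. This phase lasts at most $2$.
\item Within $4$ more time units, $q\le\sigma$, and this persists.
\item Then $\bar z=z_i$. The distance $\|z-z_i\|\le2$ decreases at rate at least $1/2$ whenever it is at least $\sigma$. Within $4$ more time units, it is at most $\sigma$, and this persists.
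\end{itemize}
From then on, $\|u-u_Q\|\le5\sigma+\epsilon/4$. By Assumption~\ref{as:star}, $f^*$ is $2$-Lipschitz. Hence
\[
f(u,w)-f^*(w)<\frac\epsilon2+\Big(5\sigma+\frac\epsilon4\Big)+\sigma+2\sigma\le\epsilon .
\]

\emph{Step 4: the clock}. Consider an interval over which $w$ has total variation at most $\mu$. Call grid $i$ \emph{active} if $B_i>0$ at some time in the interval. Since $m_i$ is $1$-Lipschitz, an active grid has $m_i>2\mu$ throughout. It therefore has $A_i=1$, a fixed cell, and a fixed arc
\[
\mathcal I_i=\{\varphi:|\varphi-\varphi_i|\le\alpha/2\}.
\]
These arcs are disjoint. By~\eqref{eq:cover}, some grid $i^*$ has $m_{i^*}\ge4\mu$, and thus $B_{i^*}=1$, throughout the interval.

The disturbance in $\dot\varphi$ is at most $\delta/\sigma=\omega/2$. Outside the active arcs, $\dot\varphi\ge\omega/2$. Near their endpoints, $\dot\varphi>0$, so the endpoints are crossed only forward. Within $\alpha/4$ of $\varphi_{i^*}$, we have $\dot\varphi\le-\omega/2$.

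Lift $\varphi$ to the real line. It cannot pass the first copy of $\varphi_{i^*}$ at or above its initial value, and this copy is less than $2\pi$ ahead. Hence $\varphi$ spends at most $4\pi/\omega<202/r$ time outside the arcs. It visits at most $d+2$ lifted arcs, namely two for $i^*$ and one for each other grid. Each visit is a single time interval, which contributes at most $10$ to the suboptimal time by Step~3. The total is at most $10(d+2)+202/r$.

An interval with variation $V$ splits into at most $1+V/\mu$ intervals of this kind, which proves~\eqref{eq:bound}. If $w$ is constant, the argument applies to $[0,\infty)$. The clock then remains in one arc from some time on, and Step~3 gives the last claim. \hfill$\triangle$

\subsection{Proof of Corollary~\ref{cor}}

If some trajectory is never $\epsilon_0$-optimal, its suboptimal time is infinite. Otherwise, Theorem~\ref{thm:limits}(iii) with $R=2$ gives the lower bound.

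For the upper bound, we check Assumption~\ref{as:star} with fallback $(0.1,\dots,0.1)$, which is strictly feasible, and $r=0.1$. In one feeder, let $h(p)=\Pi^{-1}(p_1)+\Pi^{-1}(p_2)$. On the box of DER limits, its partial derivatives lie in $[1/1.09,1/1.01]$. This box contains every $b\in[0,0.2]^2$. If $h(p)\ge1$, then $p_1+p_2\ge1.01$, and so
\[
\nabla h(p)^\top(p-b)\ge\frac{1.01}{1.09}-\frac{0.4}{1.01}>0 .
\]
Hence every segment from $b$ to a feasible point is feasible.

Feasible points have $0\le p_l\le1$ and $p_1+p_2\le1.05$, so they are within distance $1$ of the fallback. Reducing each power to its new available value preserves feasibility and moves the point by at most $0.28\|w-w'\|$. After division by $2d$, the cost is $1$-Lipschitz. Theorem~\ref{thm:pursuit}, with $\epsilon=\epsilon_0/(2d)$ and $u(0)=X(0,z^\circ)$, now gives the upper bound for any ReLU network within $\delta$ of $F$. \hfill$\triangle$

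\subsection{Proof of Proposition~\ref{prop:size}}

Inequality~\eqref{eq:candidate} leaves room for the error $\sigma/8$ and for rounding. A circuit of polynomial size therefore maps the cell index to the index of $\varphi_Q$ and to a binary vector $z_Q$.

For each grid $i$ and coordinate $k$, the function $\dist(w_k,10\mu i+\sigma\mathbb Z)$ is piecewise linear with $O(1+\operatorname{diam}\W/\sigma)$ pieces on the relevant interval. Thus ReLU units compute $A_i$ and $B_i$ exactly. Each binary digit of the $k$th cell index, restricted to points at distance at least $\mu$ from the lattice, extends to a continuous piecewise linear function into $[0,1]$ with a similar number of pieces.

Feed these functions to the circuit, with AND replaced by $\min$ and NOT by $x\mapsto1-x$. All gate values stay in $[0,1]$. Weighted sums of the outputs give bounded values of $\varphi_i$ and $z_i$, which are correct whenever $A_i>0$. When $A_i=0$, also $B_i=0$, and these values have no effect on~\eqref{eq:field}.

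The distance to $[z^\circ,z_i]$ is approximated within $O(1/M)$ by
\[
\min_{0\le l\le M}\big\|z-z^\circ-\tfrac lM(z_i-z^\circ)\big\|,
\]
which ReLU units compute exactly. The rest of~\eqref{eq:field}, including the changes of coordinates, has a bounded number of stages. Each stage consists of sums, maxima, and polynomially many functions of at most three bounded scalar arguments. For example, $|\varphi-\varphi_i|$ is a function of $(u_1,u_2,\varphi_i)$. Since $\rho\ge\sigma/2$ on $\Omega$, these functions have polynomial Lipschitz constants.

A $\Lambda$-Lipschitz function $h$ is approximated within $2\Lambda\eta$ by
\[
x\mapsto\min_{x'}\{h(x')+\Lambda\|x-x'\|_\infty\},
\]
where $x'$ ranges over an $\eta$-net of its domain. This approximation is a globally $\Lambda$-Lipschitz ReLU network, whose size is polynomial in $1/\eta$ and in the diameter of the domain. Errors grow by a polynomial factor at each stage. Hence polynomial values of $M$ and $1/\eta$ make the total error at most $\delta$. \hfill$\triangle$

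\end{document}
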